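# The Worst-Case State Dimension of Dynamic Probabilistic Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many state variables a deterministic recursive algorithm needs to track $n\ge2$ indistinguishable mobile objects that keep a minimum distance in a region of $N$ cells. The algorithm only has to report the probability that each cell is occupied, with error at most $\epsilon<1/2$, but it must do so for every list of noisy measurements.

The main result is that, under the assumptions below, this tolerance saves nothing. If there are $M$ admissible configurations, an algorithm with continuous updates needs $M-1$ real variables, exactly as many as the full joint distribution. Without continuity, the memory needed for $T$ measurements is between $(1-o(1))(M-1)\log_2T$ and $(2+o(1))(M-1)\log_2T$ bits as $T\to\infty$.

We assume that the prior and the rates of all admissible moves are positive, and that the sensor resolves individual cells. Point objects must number at most $N/2-1$ and live in a connected region that is neither a path nor a cycle. Larger objects must live in a sufficiently large square. Paths and cycles are true exceptions: they admit motion models for which $n(N-n)$ variables give the exact map.

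## 1 Introduction

This paper concerns the memory that a vehicle needs to follow a group of moving objects from noisy measurements. The vehicle's knowledge is summarized by the *probabilistic map*, the conditional distribution of the objects' positions. For a few objects in a large region, this is a table with about $N^n/n!$ entries.

Hespanha and Kızılocak [9] proposed to replace the table by an *aggregate measurement function*, which holds one number per cell and is updated recursively. Their representation is exact for static objects. For mobile objects that keep a minimum distance, they argue that its error can be made small for most configurations. Their theorem bounds the error of one prediction step applied to an exactly represented map. It does not follow the errors created near collisions as later steps carry them elsewhere.

We ask whether there is *any* motion model for such objects, and *any* recursive algorithm, that maintains even a rough map with fewer variables than the table. Several facts suggest that there should be:

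1. The representation of [9] is exact both for static objects and for independent objects that may overlap.
2. Filters tend to forget old errors.
3. The vehicle may only need the $N$ occupancy probabilities, and only to low accuracy.

The main contribution is a negative answer, for worst-case accuracy and deterministic continuous updates. Under the assumptions stated in the abstract, not one variable can be saved, however the rates of motion depend on the configuration. Ten point objects on a $10\times10$ grid require $\binom{100}{10}-1\approx1.7\times10^{13}$ variables. The recursion of [9] uses 99. Its worst-case occupancy error is therefore at least $1/2$, as is that of any continuous refinement with fewer variables than the table.

Counting the dimension of the reachable maps does not prove this. It shows that a smaller algorithm confuses two nearby maps, but maps that agree entrywise within a small factor continue to do so after any common measurements. We instead make the algorithm confuse nearby maps many times. After each confusion, further measurements deposit the discrepancy, always with the same sign, in the log-odds that one fixed cell is occupied.

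Lie-algebraic obstructions to *exact* filters go back to Brockett and Clark [3] and Hazewinkel and Marcus [8]. Emerson [6] gives recent rank bounds for exact differentiable quantum filters. Approximate filters with time-uniform average error are constructed under stability hypotheses in [1, 2]. The closest work on memory is that of Feng and Meng [7]. They give finite-state filters for hidden Markov models with a fixed positive transition matrix, with lower bounds of matching order for two hidden states. They also use accumulated errors to bound the memory needed for sequence generation. We know of no earlier result that determines the least dimension of an approximate filter for interacting objects.

The use of antipodal points to bound continuous encodings is classical [5]. Our Lie algebra computation has relatives in quantum control. Brod and Childs [4] showed that hopping interactions are classically simulable on paths and cycles and are universal on other connected graphs; see also [12]. Here the rates are arbitrary, the objects may be larger than a cell, and the conclusion is proved directly.

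## 2 Probabilistic maps and recursive algorithms

The region $R$ is a connected graph whose $N$ vertices are the cells, and distance means graph distance. Fix an integer minimum distance $D\ge1$. A *configuration* is a set of $n\ge2$ cells whose pairwise distances are at least $D$. Let $\Omega$ be the set of configurations and $M:=|\Omega|$. A *move* takes one object to an adjacent cell and results in another configuration.

**Assumption 1.** The objects form a continuous-time Markov chain on $\Omega$ whose transitions are the moves. Every move has a positive, time-independent rate, which may depend on the whole configuration. The prior is positive on $\Omega$.

As $dt\to0$, the model of [9] gives rates that depend only on the two cells involved. We write $Q$ for the generator, acting on column vectors.

A *reading* $y$, which includes the sensor position, ranges over a finite set. It has probability $\ell(y,S)$ in configuration $S$.

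**Assumption 2.** The likelihoods are positive and have the product form $\ell(y,S)=c_y\prod_{x\in S}\ell_1(y,x)$. There is a $\lambda>1$ such that, for every cell $x$, some reading $y_x$ has likelihood proportional to $\lambda$ when $x\in S$ and to $1$ otherwise.

An example is a sensor that inspects one cell at a time and whose detection probability exceeds its false alarm probability, both lying in $(0,1)$. Then $\lambda$ is their ratio.

We need one of the following conditions on the region. The first concerns point objects, and the second larger ones.

**Assumption 3.** $D=1$, some cell has at least three neighbors, and $n\le N/2-1$.

**Assumption 3′.** $D\ge2$, and $R$ is an $L\times L$ square grid with $L>(n+1)^2D$.

A *measurement* is a pair $(\tau,y)$, where $\tau>0$ is the waiting time since the previous measurement. With $L_y:=\operatorname{diag}(\ell(y,\cdot))$, the probabilistic maps obey the Bayes recursion
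$$m_k\propto L_{y_k}e^{\tau_kQ}\,m_{k-1}.\tag{1}$$
The *matrix of a list* of measurements is the product of these factors. The *occupancy* of a cell $x$ is $\sum_{S\ni x}m_k(S)$.

An *algorithm* consists of a state set $\Xi$, an initial state, and deterministic updates
$$\xi_k=F_k(\xi_{k-1},\tau_k,y_k).$$
It estimates the occupancies by an arbitrary function of $k$ and $\xi_k$. It may be tailored to the model and the prior. We say that it

- is *continuous of dimension $d$* if $\Xi\subset\mathbb R^d$ and each $F_k$ is continuous in $(\xi,\tau)$;
- *uses $b$ bits* if $|\Xi|\le2^b$, with no condition on the updates;
- is *$\epsilon$-accurate over horizon $T$* if, after every list of at most $T$ measurements, every occupancy is estimated to within $\epsilon$.

The main result is the following.

**Theorem 1.** *Suppose that Assumptions 1, 2, and either 3 or 3′ hold, and let $0<\epsilon<1/2$. There are constants $T_0$ and $C$, depending only on the model and $\epsilon$, with these properties.*

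*(i) Every continuous algorithm that is $\epsilon$-accurate over horizon $T_0$ has dimension at least $M-1$. The recursion (1) attains this dimension with zero error.*

*(ii) For $T\ge2$, the least number of bits $b(T)$ that permits $\epsilon$-accuracy over horizon $T$ satisfies*
$$(M-1)\log_2\frac{T}{\log T}-C\ \le\ b(T)\ \le\ 2(M-1)\log_2T+C.$$

For point objects $M=\binom Nn$. For fixed $n$ and $D$ on growing squares, $M\sim N^n/n!$. The proof occupies Sections 3–5.

## 3 Measurement lists

Measurements do not move the objects, but they can shift conditional probability along a chosen edge. To make this precise, let $O_x$ be the diagonal projection onto the configurations containing $x$, and put
$$K_x:=I-O_x,\qquad \Lambda_x:=K_x+\lambda O_x.$$
For adjacent cells $u,v$, let $X_{uv}$ be the matrix that retains only the entries of $Q$ for moves from $u$ to $v$. Since such a move vacates $u$, we have $X_{uv}^2=0$ and $e^{\theta X_{uv}}=I+\theta X_{uv}$.

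**Lemma 1.** *Let $P(\theta)$ be a fixed finite product of matrices of the forms $O_x$, $K_x$, $\Lambda_x^{\pm1}$ and $I+\theta_iX_{uv}$, where $\theta$ ranges over a compact set of positive vectors. For every integer $p\ge1$ there is a list of $O(p)$ measurements whose matrix is a positive multiple of*
$$P(\theta)+O(\lambda^{-p}),$$
*uniformly in $\theta$. Its length and readings do not depend on $\theta$. Its waiting times are positive continuous functions of $\theta$.*

We say that this list *realizes $P(\theta)$ with precision $p$*.

*Proof of Lemma 1.* It suffices to treat each factor. Allow zero waiting times at first, and ignore positive scalars. The reading $y_x$ gives $\Lambda_x$. Its inverse is also available, because
$$\prod_{u\ne x}\Lambda_u=\lambda^n\Lambda_x^{-1}.$$
The projections follow from $\Lambda_x^{-p}=K_x+\lambda^{-p}O_x$ and $\lambda^{-p}\Lambda_x^p=O_x+\lambda^{-p}K_x$.

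Next let $G:=(\Lambda_v\Lambda_u^{-1})^p$. Conjugating $Q$ by $G$ multiplies the entries for moves from $u$ to $v$ by $\lambda^{2p}$. It multiplies every other entry by at most $\lambda^p$. For $\tau=\theta_i\lambda^{-2p}$ this gives
$$Ge^{\tau Q}G^{-1}=\exp\big(\theta_iX_{uv}+O(\lambda^{-p})\big)=I+\theta_iX_{uv}+O(\lambda^{-p}).$$
Finally, replace the zero waiting times by a positive constant depending on $p$. By uniform continuity, a small enough constant changes the scaled matrix by at most $\lambda^{-p}$. ∎

## 4 Reachable probabilistic maps

We now reserve one cell $z$, whose log-odds will store the accumulated error.

Under Assumption 3, take a star formed by a cell and three of its neighbors, and extend it to a spanning tree. Since $N\ge6$, the tree has a leaf $z$ outside the star. The graph $R-z$ is then connected and contains the star. Under Assumption 3′, give the cells coordinates in $\{0,\dots,L-1\}^2$ and let $z:=(0,0)$.

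Let $\Omega_0$ and $\Omega_1$ be the sets of configurations in which $z$ is empty and occupied, respectively. Each has at least two elements. A move is *inner* if it neither leaves nor enters $z$.

**Lemma 2.** *Each of $\Omega_0$ and $\Omega_1$ is connected by inner moves.*

*Proof of Lemma 2.* Under Assumption 3, transpositions of adjacent cells generate all permutations of $R-z$. Each such transposition either fixes a configuration or performs an inner move.

Under Assumption 3′, leave the object at $z$ in place, if there is one. Columns $1,\dots,L-1$ contain $n+1$ disjoint blocks of $(n+1)D$ consecutive columns. One block, say $c+1,\dots,c+(n+1)D$, is therefore empty.

Number the movable objects from left to right, breaking ties arbitrarily, and slide the $i$th horizontally to column $c+iD$. Treat first the objects to the left of the block, starting from the rightmost. Then treat those to its right, starting from the leftmost. During each slide, every other object either remains at least $D$ columns away or becomes more distant.

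The movable objects are now at least $D$ columns from each other and from column $0$. Slide the $i$th vertically to row $iD$. Once all have arrived, slide the $i$th horizontally to $(iD,iD)$. No object enters $z$, and the result depends only on whether $z$ was occupied. ∎

Let $\mathfrak g$ be the real Lie algebra generated by the $X_{uv}$ with $u,v\ne z$. These matrices have zero trace on each of the invariant subspaces $\mathbb R^{\Omega_0}$ and $\mathbb R^{\Omega_1}$. The main result of this section is that there is no further constraint.

**Theorem 2.** *Under Assumption 1 and either 3 or 3′,*
$$\mathfrak g=\mathfrak{sl}(\mathbb R^{\Omega_0})\oplus\mathfrak{sl}(\mathbb R^{\Omega_1}).$$

Write $E_{S'S}$ for the matrix units. Call an inner move $S\to S'$ *isolated* if both $E_{S'S}$ and $E_{SS'}$ lie in $\mathfrak g$. The matrix units along the edges of a connected graph generate all traceless matrices on its vertices. By Lemma 2, it is enough to prove that every inner move is isolated.

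### 4.1 Diagonal elements

An *environment* for cells $u,v$ is a set $\omega$ of $n-1$ other cells such that $\omega+u$ and $\omega+v$ are both configurations. Here $+$ denotes adjoining a cell. For adjacent $u,v$, the matrices $X_{uv}$ and $X_{vu}$ split into $2\times2$ blocks, one for each environment, and vanish elsewhere.

Let $\mathfrak h$ be the space of diagonal matrices in $\mathfrak g$, viewed as functions on $\Omega$. We use two observations about adjacent cells $u,v\ne z$.

*Separation.* For $h\in\mathfrak h$, the operator $\operatorname{ad}_h=[h,\cdot\,]$ multiplies the $\omega$-entry of $X_{uv}$ by
$$\partial h(\omega):=h(\omega+v)-h(\omega+u).$$
It multiplies the $\omega$-entry of $X_{vu}$ by $-\partial h(\omega)$. Suppose that for each environment $\omega'\ne\omega$ some $h\in\mathfrak h$ has $\partial h(\omega')\ne\partial h(\omega)$. Applying the corresponding operators $\operatorname{ad}_h-\partial h(\omega')$ to $X_{uv}$ removes every entry except that of $\omega$. The same argument applies to $X_{vu}$. Hence the move $\omega+u\to\omega+v$ is isolated.

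*Transport.* Let $\sigma_{uv}$ be the permutation of $\Omega$ that exchanges $\omega+u$ and $\omega+v$ for every environment and fixes all other configurations. Then
$$h\in\mathfrak h\ \Longrightarrow\ h\circ\sigma_{uv}\in\mathfrak h.\tag{2}$$
To see this, let $\kappa(\omega)>0$ be the product of the two rates in the block of $\omega$. The diagonal matrix
$$h_{uv}:=[X_{uv},X_{vu}]$$
equals $\kappa(\omega)$ at $\omega+v$, equals $-\kappa(\omega)$ at $\omega+u$, and vanishes outside the blocks. A suitable polynomial in $\operatorname{ad}_{h_{uv}}$ therefore divides each entry of $X_{uv}$ by $\kappa(\omega)$. Call the result $\tilde X_{uv}$.

The matrix $J:=\tilde X_{uv}-X_{vu}\in\mathfrak g$ squares to $-I$ on each block. Thus $e^{\pi J/2}$ is the permutation matrix of $\sigma_{uv}$ times an invertible diagonal matrix. Conjugation by it preserves $\mathfrak g$, which proves (2).

### 4.2 Point objects

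*Proof of Theorem 2 under Assumption 3.* Let $\chi_x(\omega)$ equal $-1$ if $x\in\omega$ and $1$ otherwise. For cells $u,v$ that need not be adjacent, say that a matrix has *type* $(u\to v;s)$ if its nonzero entries are exactly those in positions $(\omega+v,\omega+u)$, and their signs are $s(\omega)$. Thus $X_{uv}$ has type $(u\to v;1)$.

Suppose that $u,x,v$ are distinct, $A$ has type $(u\to x;s)$, and $B$ has type $(x\to v;s')$. Suppose also that $s$ and $s'$ depend only on cells other than $u,x,v$. Both $BA$ and $AB$ have the net effect of moving an object from $u$ to $v$. The first acts exactly when $x$ is empty, and the second exactly when $x$ is occupied. There is no cancellation, whatever the rates, and
$$[B,A]\ \text{ has type }\ (u\to v;\ ss'\chi_x).\tag{3}$$

Let the star have center $c$ and leaves $x_1,x_2,x_3$. By (3), $\mathfrak g$ contains matrices of type $(x_i\to x_j;\chi_c)$ for all $i\ne j$. A second application gives a matrix of type $(x_1\to x_3;\chi_{x_2})$. Its bracket with the matrix of type $(x_3\to x_1;\chi_c)$ is an element $h\in\mathfrak h$ for which
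$$h(\omega+x_3)-h(\omega+x_1)\ \text{ is nonzero and has sign }\ \chi_c(\omega)\chi_{x_2}(\omega).$$

The $\sigma_{uv}$ generate all permutations of $R-z$. By (2), for any four distinct cells $u,v,x,x'$ other than $z$, there is therefore an $h\in\mathfrak h$ such that $\partial h$ has sign $\chi_x\chi_{x'}$.

Now let $\omega\ne\omega'$ be environments for adjacent $u,v\ne z$. They have equal size, so they differ at some cell $x\ne z$. Since $2(n-1)+3<N$, there is a cell $x'$ outside $\omega\cup\omega'\cup\{u,v,z\}$. For this choice, $\partial h(\omega)$ and $\partial h(\omega')$ have opposite signs. By separation, every inner move is isolated. ∎

### 4.3 Larger objects

*Proof of Theorem 2 under Assumption 3′.* We first find one isolated move in each of $\Omega_0$ and $\Omega_1$, and then show that isolation spreads.

**Step 1.** Let $u$ be the top right corner and $v$ its left neighbor. Let $\omega$ consist of $n-1$ cells of the bottom row, at least $D$ apart. We may choose it to contain $z$ or not.

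Call a cell *free* if it is at distance at least $D$ from $\omega$ and is neither $u$ nor $z$. The free cells form a connected set: all of row $L-2$ is free, and every free cell is joined to that row by a vertical segment of free cells.

Let $\omega'\ne\omega$ be another environment for $u,v$, and take $x\in\omega'\setminus\omega$. Some free cell lies at distance less than $D$ from $x$. If $x+(0,D-1)$ is in the grid, it is such a cell, since its distance from each $x'\in\omega$ is $\operatorname{dist}(x,x')+D-1\ge D$. Otherwise $x$ itself is such a cell. In neither case can the cell be $z$, or be $u$, which is at distance at least $D$ from $\omega'$.

We can therefore choose a path $v=v_0,v_1,\dots,v_k$ of free cells on which only $v_k$ is at distance less than $D$ from $\omega'$. Here $k\ge1$. Also $v_k\notin\omega'$, because $D\ge2$. By (2),
$$h:=h_{v_{k-1}v_k}\circ\sigma_{v_{k-2}v_{k-1}}\circ\cdots\circ\sigma_{v_0v_1}\in\mathfrak h.$$

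The configurations $\omega+u$ and $\omega'+u$ contain no cell of the path, so $h$ vanishes on both. The permutations carry $\omega+v$ to $\omega+v_{k-1}$, and $\omega'+v$ to $\omega'+v_{k-1}$. The step to $v_k$ is allowed in the first configuration and blocked in the second. Hence $\partial h(\omega)<0=\partial h(\omega')$. By separation, the move $\omega+u\to\omega+v$ is isolated.

**Step 2.** Suppose that a move $S\to S'$, from a cell $u$ to a cell $v$, is isolated. Then $h:=E_{S'S'}-E_{SS}$ lies in $\mathfrak h$. Consider an inner move $S'\to S''\ne S$, from a cell $u'$ to a cell $v'$. Along it, $h$ changes by $-1$.

A different move from $u'$ to $v'$ can change $h$ by $-1$ only if it ends at $S$. This would require $v'\in S\setminus S'$ and $u'\in S'\setminus S$. Then $(u',v')=(v,u)$ and $S''=S$, a contradiction. So $S'\to S''$ is isolated as well. Lemma 2 now shows that every inner move is isolated. ∎

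## 5 Occupancy maps

### 5.1 Transferring a discrepancy to one cell

Choose configurations $A_0=\omega+x\in\Omega_0$ and $A_1=\omega+z\in\Omega_1$ with a common $\omega$. The coordinate projection $\Pi$ onto these two configurations is the product of the $O_u$ for $u\in\omega$ and the $K_u$ for $u\notin\omega\cup\{x,z\}$.

A *word* is a product of matrices $I+\theta_iX_{uv}$ with $u,v\ne z$ and $\theta_i>0$.

**Lemma 3.** *There exist $\rho\in(0,1/4]$, a word $W(w)$ whose parameters depend continuously on $w\in[-\rho,\rho]^{M-1}$, and finitely many words $V_{ij}$, with the following properties. Each matrix $\Pi V_{ij}W(w)\Pi$ is diagonal and has positive entries at $A_0$ and $A_1$. If $\gamma_{ij}(w)$ is the logarithm of its $A_1$-entry divided by its $A_0$-entry, then*
$$\max_{i,j}|\gamma_{ij}(w)-\gamma_{ij}(w')|\ \ge\ \tfrac12\|w-w'\|_\infty.\tag{4}$$

*Proof of Lemma 3.* Let $\mathcal G:=SL(\mathbb R^{\Omega_0})\times SL(\mathbb R^{\Omega_1})$. Some word, as a function of its parameters, maps an open set diffeomorphically onto an open set $\mathcal U\subset\mathcal G$. This is Krener's accessibility argument [11], which we recall.

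Suppose that a word with $k<\dim\mathcal G$ parameters locally parametrizes a $k$-dimensional submanifold. By Theorem 2, the vector fields $g\mapsto X_{uv}g$ cannot all be tangent to it everywhere. Multiplying on the left by one more factor, with a small positive parameter, therefore raises the rank to $k+1$ somewhere. Induction gives $\mathcal U$.

For $W\in\mathcal G$, let $\mu\in\mathbb R^{\Omega_0}$ and $\nu\in\mathbb R^{\Omega_1}$ be its columns at $A_0$ and $A_1$. The map $W\mapsto(\mu,\nu)$ is a submersion, because each factor of $\mathcal G$ acts transitively on nonzero vectors. On $\mathcal U$ its image is open and consists of nonnegative vectors, which must then be positive. The same holds for the pair of rows at $A_0$ and $A_1$.

An open set of pairs of rows contains a product of open sets. We can thus choose bases $\{\alpha_i\}$ and $\{\beta_j\}$ of positive row vectors, and words $V_{ij}\in\mathcal U$ whose two rows are $\alpha_i$ and $\beta_j$. The only nonzero entries of $\Pi V_{ij}W\Pi$ are then $\alpha_i\mu$ and $\beta_j\nu$, at $A_0$ and $A_1$ on the diagonal.

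The $M$ numbers $\log(\alpha_i\mu)$ and $\log(\beta_j\nu)$ define a submersion from $\mathcal U$ to $\mathbb R^M$. A local right inverse gives $W(w)$ for which their vector is a constant plus $(w,0)$.

Each $\gamma_{ij}(w)-\gamma_{ij}(w')$ is the difference between a $\beta$-coordinate and an $\alpha$-coordinate of $(w-w',0)$. If all these differences are at most $a$ in absolute value, any two coordinates differ by at most $2a$. The last coordinate is zero, so (4) follows. ∎

### 5.2 Accumulating discrepancies

Let $Y_p(w)$ be the list that realizes $W(w)\Pi$ with precision $p$. Say that an algorithm has *$\delta$-collisions* if, for every $p$, every step number and every state, there are $w,w'$ with $\|w-w'\|_\infty\ge\delta$ such that $Y_p(w)$ and $Y_p(w')$ lead from that state to a common state.

**Lemma 4.** *Let $0<\delta\le1/2$. An algorithm with $\delta$-collisions has an occupancy error greater than $\epsilon$ on some list of $O(\delta^{-1}\log(1/\delta))$ measurements. The implied constant depends only on the model and $\epsilon$.*

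*Proof of Lemma 4.* For a map $m$, put $\Gamma(m):=\log\big(m(A_1)/m(A_0)\big)$. Fix $H>0$ such that
$$\frac1{1+\lambda e^{-H/2}}>\frac12+\epsilon,$$
and let
$$\eta:=\min\Big\{m_0(A_0),\ m_0(A_1),\ \frac1{2(1+\lambda e^{H/2})}\Big\}.$$

We build two lists of equal length that lead the algorithm to the same state. Denote their true maps by $m$ and $m'$, and call $\Gamma(m)-\Gamma(m')$ the *gap*. At the start of each round, the gap will lie in $[0,H]$, and both maps will give mass at least $\eta$ to each of $A_0$ and $A_1$. This holds for the empty lists.

In a round, choose a collision $w,w'$ for the current state. By (4), after exchanging $w$ and $w'$ if necessary, some $i,j$ satisfy
$$\gamma_{ij}(w)-\gamma_{ij}(w')\ge\delta/2.$$
Append $Y_p(w)$ to the first list and $Y_p(w')$ to the second. Then append to both the same list, realizing $\Lambda_z^s\Pi V_{ij}$ with precision $p$. Here $s$ is an integer for which
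$$\Big|\tfrac12\big(\Gamma(m)+\gamma_{ij}(w)+\Gamma(m')+\gamma_{ij}(w')\big)+s\log\lambda\Big|\le\tfrac12\log\lambda.$$
The algorithm again has the same state on both lists. The integer $s$ is bounded, so the round adds $O(p)$ measurements.

By Lemmas 1 and 3 and the lower bound $\eta$, the first map now has mass $O(\lambda^{-p})$ outside $\{A_0,A_1\}$, and its value of $\Gamma$ is
$$\Gamma(m)+\gamma_{ij}(w)+s\log\lambda+O(\lambda^{-p}).$$
The same holds for the second map, with $m'$ and $w'$. The constants are the same in every round.

Take $p$ to be a sufficiently large constant times $\log(1/\delta)$, rounded up. Then each round increases the gap by at least $\delta/4$. It also leaves the average of the two values of $\Gamma$ within $\log\lambda$ of zero. If the gap is still at most $H$, both values have absolute value at most $H/2+\log\lambda$. The lower bound $\eta$ then holds again, and we continue.

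After at most $4H/\delta+1$ rounds the gap exceeds $H$. At that point
$$\Gamma(m)>H/2-\log\lambda,\qquad \Gamma(m')<-H/2+\log\lambda.$$
By the choice of $H$, and since $p$ is large, both $m(A_1)$ and $m'(A_0)$ exceed $1/2+\epsilon$. The occupancy of $z$ is thus above $1/2+\epsilon$ on one list and below $1/2-\epsilon$ on the other. The algorithm returns the same estimate for both. ∎

### 5.3 Memory bounds

*Proof of Theorem 1.* We consider the three bounds separately.

**Continuous algorithms.** Suppose that $d\le M-2$. From any state, the state reached after $Y_p(w)$ is a continuous function of $w$. The boundary of $[-\rho,\rho]^{M-1}$ is homeomorphic to the sphere $S^{M-2}$ by an odd map. The Borsuk–Ulam theorem [13] states that every continuous map $S^k\to\mathbb R^k$ agrees at some pair of antipodal points.

Hence some boundary points $w$ and $-w$ lead to the same state, and the algorithm has $2\rho$-collisions. Lemma 4 gives a horizon $T_0$ that does not depend on the algorithm. The recursion (1) is continuous on a simplex of dimension $M-1$, which completes (i).

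**Lower bound on bits.** Put $r:=\lceil2^{b/(M-1)}\rceil$. The cube contains a grid of $(r+1)^{M-1}>2^b$ points with spacing $2\rho/r$. Two of these lead to the same state, so the algorithm has $(2\rho/r)$-collisions. By Lemma 4, accuracy over horizon $T$ forces $T=O(r\log2r)$. Thus $r\ge cT/\log T$ for a constant $c>0$. Since $r\le2\cdot2^{b/(M-1)}$, the lower bound in (ii) follows.

**Upper bound on bits.** Choose $\beta\in(0,1)$ with $\ell(y,S)\ge\beta\,\ell(y,S')$ for all $y,S,S'$, and let $\epsilon_1$ be a small multiple of $\epsilon$. After each step of (1), scale the vector so that its largest entry is $1$. Raise all entries to at least $\epsilon_1\beta^T/(MT)$, and round their logarithms up to multiples of $\epsilon_1/T$. Each entry takes $O(T^2)$ values and one entry equals $1$. So $2(M-1)\log_2T+O(1)$ bits suffice to store the result.

The matrix of the remaining measurements is nonnegative, and its column sums lie within a factor $\beta^{-T}$ of each other. Each raising and each rounding therefore changes the exactly propagated final map by $O(\epsilon_1/T)$ in $\ell^1$. Summing over the steps gives an error of $O(\epsilon_1)\le\epsilon$. ∎

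The lists used in (i) have all their waiting times between two positive constants that depend only on the model and $\epsilon$. That bound therefore also holds for sensors with a finite, sufficiently high sampling rate. In (ii) the waiting times shrink as $T$ grows, so there is no conflict with the horizon-free bounds of [7].

Although these lists are unlikely, failures also occur on data generated by the model.

**Corollary 1.** *Under the assumptions of Theorem 1, let the measurement times form a Poisson process independent of the objects, with readings drawn according to $\ell$. Consider a continuous algorithm of dimension less than $M-1$. Suppose that its state set is compact, its output is continuous, and neither its update nor its output depends on $k$. Then, with probability one, the limit superior of its largest occupancy error is at least $1/2$.*

*Proof of Corollary 1.* Fix $\epsilon<1/2$ and any pair consisting of a state and a true map. The chain is irreducible, by Lemma 2 and the existence of a move out of $z$. One measurement therefore makes the map positive. The proof of Theorem 1(i), started from the resulting pair, gives a list with error greater than $\epsilon$. By continuity, this error persists for nearby initial pairs and nearby waiting times.

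Finitely many such neighborhoods cover all pairs, and all readings have probability bounded away from zero. Hence there are $k$ and $c>0$ such that, given any past, an error greater than $\epsilon$ occurs within $k$ measurements with probability at least $c$. Such errors then occur infinitely often almost surely. Let $\epsilon$ tend to $1/2$ along a sequence. ∎

## 6 Corridors and rings

The branching cell in Assumption 3 cannot be dispensed with. A connected region without one is a path or a cycle, and there the determinants of Karlin and McGregor [10] provide a matrix-valued aggregate measurement function.

**Theorem 3.** *Let $D=1$ and $n<N$, let $R$ be a path or a cycle, and suppose that Assumption 2 holds. There are rates and a prior satisfying Assumption 1 for which a continuous algorithm of dimension $n(N-n)$ is exact over every horizon.*

When $2\le n\le N/2-1$ we have $n(N-n)<\binom Nn-1$. In this range, Theorems 1 and 3 show that a connected region admits a model of point objects with a smaller accurate continuous recursion than (1) *if and only if* it is a path or a cycle.

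*Proof of Theorem 3.* Number the cells in order. Let $B$ be the adjacency matrix of $R$, except that on a cycle the two entries joining $1$ and $N$ are $(-1)^{n-1}$. Let $\mathcal A$ be the adjacency matrix of the graph of moves on $\Omega$. Let $\psi$ be its positive eigenvector, with eigenvalue $\kappa$, and put $\Psi:=\operatorname{diag}\psi$. Give the move $S\to S'$ the rate $\psi(S')/\psi(S)$. Then
$$Q=\Psi\mathcal A\Psi^{-1}-\kappa I.$$

For an $N\times n$ matrix $F$, let $\Delta(F)\in\mathbb R^\Omega$ be its vector of maximal minors. Differentiating a minor of $e^{\tau B}F$ replaces one row at a time by a neighboring row. The term vanishes if that row is already present. Otherwise the rows remain in order, except across the edge joining $1$ and $N$, where the sign of the reordering cancels the sign in $B$. Therefore
$$\Delta(e^{\tau B}F)=e^{\tau\mathcal A}\Delta(F).$$

It follows that (1) preserves maps proportional to $\Psi\Delta(F)$. Prediction replaces $F$ by $e^{\tau B}F$, and fusion multiplies row $x$ by $\ell_1(y,x)$.

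Take the prior given by the Vandermonde matrix $F_{xj}=x^{j-1}$. Its maximal minors are positive, and (1) keeps them so. After each update, multiply $F$ on the right by the inverse of its first $n$ rows. This continuous operation leaves the map unchanged and leaves $n(N-n)$ free entries. ∎

## 7 Conclusions

Static objects can be mapped exactly with one number per cell. Once the objects move while keeping their distance, however slowly, the same task can require the entire joint distribution. Under our assumptions this is so for every choice of positive rates and every deterministic continuous algorithm that guarantees an occupancy error of at most $\epsilon<1/2$. For point objects filling less than about half of the region, only corridors and rings admit exceptions.

We have not estimated the horizon $T_0$ or the frequency of the failures in Corollary 1. The results do not cover randomized algorithms or average error on typical data. Compact algorithms may well succeed by those standards, and that is where guarantees for aggregate measurement functions should be sought.

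## References

[1] A. N. Bishop and E. V. Bonilla. Recurrent neural networks and universal approximation of Bayesian filters. *AISTATS*, 2023.

[2] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.

[3] R. W. Brockett and J. M. C. Clark. The geometry of the conditional density equation. In *Analysis and Optimisation of Stochastic Systems*. Academic Press, 1980.

[4] D. J. Brod and A. M. Childs. The computational power of matchgates and the XY interaction on arbitrary graphs. *Quantum Information and Computation*, 14, 2014.

[5] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

[6] J. Emerson. Finite realizations and effective memory in nonlinear quantum filtering. arXiv:2609.09663, 2026.

[7] P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

[8] M. Hazewinkel and S. I. Marcus. On Lie algebras and finite dimensional filtering. *Stochastics*, 7, 1982.

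[9] J. P. Hespanha and H. H. Kızılocak. Efficient computation of dynamic probabilistic maps. *Mediterranean Conference on Control and Automation*, 2002.

[10] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific Journal of Mathematics*, 9, 1959.

[11] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM Journal on Control*, 12, 1974.

[12] I. Marvian. Restrictions on realizable unitary operations imposed by symmetry and locality. *Nature Physics*, 18, 2022.

[13] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
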